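# A Dichotomy for the Decision Functions of Bayesian Network Classifiers with V-Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

When the predictor sub-graph of a Bayesian network-augmented naive Bayes classifier has no V-structures, its decision functions are the signs of a known linear space of polynomials, and linear programming decides what the classifier can express. We settle the complexity of this question for every other graph. Fix the graph, take a binary class, and let the numbers of values of the predictors be part of the input. Deciding whether a labelled data set can be classified without error takes polynomial time if the graph is a series composition of graphs without V-structures, and is NP-complete otherwise. For decision functions given by their full table we prove a second dichotomy, with a strictly larger tractable class. In all tractable cases we characterize the decision functions explicitly.

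We then consider $n$ binary predictors grouped into disjoint V-structures. Unless NP = RP, no efficient algorithm always finds a classifier with this structure and accuracy $1/2+n^{-1/2+\delta}$, for fixed $\delta>0$, even on data that such a classifier fits perfectly. The exponent $1/2$ is optimal for data separable with a polynomially bounded ratio between the largest and smallest margin.

**Keywords:** Bayesian network classifiers, V-structure, polynomial threshold function, complexity dichotomy, weak learning

## 1. Introduction

A theory of the expressive power of a classifier should tell us whether a given decision function can be induced. For naive Bayes over binary predictors, Minsky (1961) connected this question with linear separability. Peot (1996) and Jaeger (2003) extended the connection to many-valued predictors and to polynomials of higher degree. Ling and Zhang (2002) found an obstruction valid for all structures, namely large XORs. Nakamura et al. (2005) and Yang and Wu (2012) studied the dimensions of the induced concept classes.

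Varando et al. (2015) attached a linear space of polynomials to each predictor sub-graph. They proved that, in the absence of V-structures, the induced decision functions are exactly the signs of these polynomials. With V-structures they obtained only a necessary condition, and the later treatment through moral graphs (Varando et al., 2018) has the same limitation. V-structures are also the obstacle in discriminative learning. Roos et al. (2005) reduced conditional likelihood maximization to logistic regression for perfect graphs, and showed that local maxima can occur otherwise. Greiner et al. (2005) proved this maximization NP-hard for incomplete data. These results do not say which graphs with V-structures admit an effective description of their decision functions.

We answer that question for every fixed graph, with the numbers of values of the predictors unrestricted. The boundary is not the presence of a V-structure. Many graphs with V-structures have an exact characterization by linear programs. For all remaining graphs, the smallest of which have four nodes, recognizing the induced functions is NP-complete. Unless NP = coNP, no system of efficiently checkable obstructions, such as XORs, can describe the functions that those graphs fail to induce. We find the boundary both for full decision functions and for data sets, and the two boundaries differ.

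For a growing number $n$ of binary predictors with at most two predictor parents each, we show that even a weak fit is hard. Unless NP = RP, an advantage of $n^{-1/2+\delta}$ over guessing cannot be guaranteed efficiently on perfectly classifiable data. Conversely, for every graph, an advantage of order $n^{-1/2}(\ln n)^{-3/2}$ can be found whenever the data are separable with polynomially bounded margin ratio.

Hardness caused by the required form of the hypothesis goes back to Pitt and Valiant (1988). The closest analogue of our weak-learning bound is that of Khot and Saket (2011) for intersections of two halfspaces. Our proof uses the conflict graph of a formula (Karp, 1972) and needs no probabilistically checkable proofs. The matching algorithm adapts the modular reduction of weights of Goldmann et al. (1992).

Section 2 fixes notation and defines the graph classes. Section 3 gives the characterizations, in increasing order of generality. Section 4 proves hardness for all other graphs. Section 5 treats binary predictors, and Section 6 concludes.

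## 2. Preliminaries

Let $G$ be a directed acyclic graph (DAG) with node set $V$. Predictor $X_i$ takes values in a finite alphabet $\Omega_i$ with $|\Omega_i|\ge2$. We write $\Omega_S=\prod_{i\in S}\Omega_i$ and $\Omega=\Omega_V$, and $G[S]$ for the sub-graph induced by $S$. A set of nodes is *ancestral* if it contains the parents of all its members. The set of common children of $a$ and $b$ is $\mathrm{ch}(a,b)$. A *V-structure* is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent, and $c$ is then a *collider*.

A *$G$-classifier* is a Bayesian network with positive probability tables, on the graph obtained from $G$ by adding a class $C\in\{-1,+1\}$ as a parent of every predictor. Its *log-odds* is
$$r(\mathbf x)=\ln\frac{P(C=+1,\mathbf x)}{P(C=-1,\mathbf x)}.$$
It belongs to the linear space
$$\mathcal P_G=\Big\{\sum_{i\in V}\beta_i(x_i\mid \mathbf x_{\mathrm{pa}(i)})\Big\},$$
where the *tables* $\beta_i$ have arbitrary real entries. In the Lagrange basis, this is the family of polynomials of Varando et al. (2015). Each vector $\beta_i(\cdot\mid\mathbf k)$ is called a *column*.

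**Definition 1** *A partial decision function $f$ assigns signs to some points of $\Omega$, and is total if it assigns a sign to all of them. A function $r$ sign-represents $f$ if $f(\mathbf x)r(\mathbf x)>0$ wherever $f$ is defined. We say that $G$ induces $f$ if the log-odds of some $G$-classifier sign-represents $f$.*

**Definition 2** *For a fixed DAG $G$, the problem $\mathrm{Partial}(G)$ asks, given the alphabets and the table of a partial decision function $f$, whether $G$ induces $f$. The problem $\mathrm{Total}(G)$ is its restriction to total functions.*

Since $G$ is fixed, $\mathrm{Partial}(G)$ is equivalent to asking whether a list of labelled, fully observed examples over explicitly listed alphabets can be classified without error.

**Definition 3** *The series composition $G_1\Rightarrow G_2$ is the disjoint union of $G_1$ and $G_2$ together with all arcs from $G_1$ to $G_2$.*

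1. *A DAG is **layered** if it equals $G_1\Rightarrow\dots\Rightarrow G_s$, $s\ge1$, where no $G_j$ has a V-structure.*
2. *A DAG is **fringed** if it consists of a DAG $A$ without V-structures, disjoint complete DAGs $H_1,\dots,H_t$ with $t\ge0$, and, for each $j$, all arcs from some set $P_j\subseteq A$ to $H_j$.*
3. *A DAG is **almost layered** if it equals $G_1\Rightarrow\dots\Rightarrow G_s$, $s\ge1$, where $G_s$ is fringed and the other $G_j$ have no V-structures.*

**Example 1** Add a node $v$ to the V-structure $a\to c\leftarrow b$.

- With arcs $a\to v\leftarrow b$, the graph is layered, whether or not $c\to v$ is present.
- With $v$ isolated, or with arcs $a\leftarrow v\to b$, it is fringed but not layered.
- With the single new arc $c\to v$, it is not almost layered.

## 3. Polynomial Threshold Functions in the Presence of V-Structures

We first express the normalization of probabilities as a sign condition on the tables. We then resolve that condition for fringed graphs and for series compositions.

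### 3.1 Balanced Tables

A real function on a finite set is *balanced* if its minimum is at most zero and its maximum is at least zero. Let $\mathcal K_G$ be the set of sums $\sum_i\beta_i$ in which every column is balanced. This set is closed under multiplication by scalars.

**Lemma 4** *Every log-odds of a $G$-classifier lies in $\mathbb R+\mathcal K_G$, and every element of $\mathbb R+\mathcal K_G$ is a limit of such log-odds. Hence $G$ induces $f$ if and only if some element of $\mathbb R+\mathcal K_G$ sign-represents $f$.*

**Proof** If $p,q$ are positive probability vectors, then $\ln(p/q)$ is balanced. If a vector $\beta$ takes both signs, there is a positive probability vector $q$ with $\sum_jq_je^{\beta_j}=1$, and $p_j=q_je^{\beta_j}$ gives $\beta=\ln(p/q)$. Vectors taking both signs are dense among balanced vectors. The class prior supplies an arbitrary constant. ■

Let $r=\theta+\sum_i\beta_i$ have balanced columns, and let $N$ be ancestral. We put $r_N=\theta+\sum_{i\in N}\beta_i$, which is a function of $\mathbf x_N$. For each sign $\tau$, select in every column an entry with $\tau\beta_i\le0$. The *$\tau$-completion* of $\mathbf x_N$ gives the remaining nodes, in topological order, their selected values.

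**Lemma 5** *With this notation:*

1. *The $\tau$-completion $\mathbf x$ of $\mathbf x_N$ satisfies $\tau r(\mathbf x)\le\tau r_N(\mathbf x_N)$. In particular, if $r$ has sign $\tau$ at $\mathbf x$, then $r_N$ has sign $\tau$ at $\mathbf x_N$.*
2. *If $a,b\in N$ are non-adjacent and have no common child in $N$, then $r_N$, with the other coordinates fixed, is a function of $x_a$ plus a function of $x_b$.*
3. *An element of $\mathcal K_{G[S]}$ is an element of $\mathcal K_G$ that uses only the tables of nodes in $S$.*
4. *If $G$ has no V-structures, then $\mathcal K_G$ is the set of balanced functions in $\mathcal P_G$. In particular, $\mathbb R+\mathcal K_G=\mathcal P_G$.*

**Proof** Points 1 and 3 follow from the definitions. For point 2, no table in $r_N$ involves both $a$ and $b$.

For point 4, elements of $\mathcal K_G$ are balanced by point 1 with $N=\emptyset$. The converse is a variant of the normalization used by Roos et al. (2005) and Varando et al. (2015). Let $g\in\mathcal P_G$ and $\lambda\in[0,1]$, and visit the nodes in reverse topological order. From each column of node $i$ subtract $\lambda\max+(1-\lambda)\min$, computed over that column. Add the subtracted function of $\mathbf x_{\mathrm{pa}(i)}$ to the table of the last parent of $i$. This is possible because the parents of $i$ are pairwise adjacent. If $i$ has no parents, add it to a constant term.

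We obtain $g=\theta(\lambda)+g_\lambda$, with $g_\lambda\in\mathcal K_G$ and $\theta$ continuous. The function $g_0$ is non-negative and balanced, so $\theta(0)=\min g$. Similarly $\theta(1)=\max g$. If $g$ is balanced, then $\theta(\lambda)=0$ for some $\lambda$. ■

Let $S_G(f)$ be the set of signs $\sigma$ such that some element of $\sigma+\mathcal K_G$ sign-represents $f$. A constant term can be perturbed and rescaled, so $G$ induces $f$ exactly when $S_G(f)\ne\emptyset$.

### 3.2 Fringed Networks

Let $G$ be fringed and $f$ total. For each $j$ and each $\mathbf k\in\Omega_{P_j}$, consider the sections of $f$ obtained by fixing $\mathbf x_{P_j}=\mathbf k$ and $\mathbf x_{H_j}=\mathbf y$. Choose distinct configurations $\mathbf y^+_{j,\mathbf k}$ and $\mathbf y^-_{j,\mathbf k}$ whose sections have, respectively, the largest and the smallest number of positive points.

**Theorem 6** *Let $G$ be fringed, and suppose that $f$ is total or that $t=0$. Then $G$ induces $f$ if and only if $f$ is sign-represented by a function*
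$$F(\mathbf x_A)+\sum_{j=1}^tg_j(\mathbf x_{H_j}\mid\mathbf x_{P_j}),\qquad F\in\mathcal P_A,\tag{1}$$
*with $g_j(\mathbf y^+_{j,\mathbf k}\mid\mathbf k)\ge0\ge g_j(\mathbf y^-_{j,\mathbf k}\mid\mathbf k)$ for all $j,\mathbf k$. Moreover, $\sigma\in S_G(f)$ if and only if there is such a representation in which $F$ has sign $\sigma$ at some point.*

**Proof** Apply point 4 of Lemma 5 to $A$ and to each $H_j$. It shows that $\sigma+\mathcal K_G$ consists of the functions (1) with $\min F\le\sigma\le\max F$ and every $g_j(\cdot\mid\mathbf k)$ balanced. Sufficiency follows by rescaling so that $F$ takes the value $\sigma$.

For necessity, take a representation in $\sigma+\mathcal K_G$ and fix $j,\mathbf k$. The positive set of the section at $\mathbf y$ grows with $g_j(\mathbf y\mid\mathbf k)$. These sets are therefore nested, and sections with equally many positive points coincide. Permuting the values $g_j(\mathbf y\mid\mathbf k)$ among configurations with identical sections preserves the representation. We can thus move the maximum to $\mathbf y^+_{j,\mathbf k}$ and the minimum to $\mathbf y^-_{j,\mathbf k}$. Doing this for every $j,\mathbf k$ gives the required inequalities. ■

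### 3.3 Series Compositions

**Theorem 7** *Let $G=G_1\Rightarrow G_2$, let $f$ be partial, and put $f_{\mathbf y}=f(\mathbf y,\cdot)$ for $\mathbf y\in\Omega_{G_1}$. If some $S_{G_2}(f_{\mathbf y})$ is empty, then so is $S_G(f)$. Otherwise, set $f'(\mathbf y)=\sigma$ when $S_{G_2}(f_{\mathbf y})=\{\sigma\}$, and leave $f'$ undefined elsewhere. Then $S_G(f)=S_{G_1}(f')$.*

**Proof** The elements of $\sigma+\mathcal K_G$ are the functions $F(\mathbf y)+g_{\mathbf y}(\mathbf z)$, where $F\in\sigma+\mathcal K_{G_1}$ and the $g_{\mathbf y}\in\mathcal K_{G_2}$ are chosen independently. In a representation of either $f$ or $f'$, we may assume that $F$ never vanishes, by adding a small constant and rescaling. A suitable $g_{\mathbf y}$ then exists exactly when $\operatorname{sgn}F(\mathbf y)\in S_{G_2}(f_{\mathbf y})$. ■

**Corollary 8** *$\mathrm{Partial}(G)$ is solvable in polynomial time if $G$ is layered, and $\mathrm{Total}(G)$ is solvable in polynomial time if $G$ is almost layered.*

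**Proof** Remove the layers from last to first using Theorem 7. By Theorem 6, each set of signs needed is computed with polynomially many linear programs. Strict homogeneous inequalities can be written with right-hand side 1. ■

**Example 2** The graph $X_1\to X_3\leftarrow X_2$ induces a total $f$ exactly when naive Bayes on $X_1,X_2$ can fit those cells $(x_1,x_2)$ on which $f$ is constant in $x_3$. For binary predictors it therefore induces 254 of the 256 functions. The exceptions are the XOR of $X_1,X_2$ and its negation.

## 4. Expressive Power of the Remaining Structures

We reduce from monotone 3-satisfiability, which is NP-complete (Gold, 1978; Garey and Johnson, 1979). A formula has a set $Z$ of variables and a set $J$ of clauses. Clause $j$ has a sign $\tau_j$ and a non-empty set $Z_j$ of at most three variables. An assignment $\sigma:Z\to\{-1,+1\}$ satisfies it if $\sigma(z)=\tau_j$ for some $z\in Z_j$.

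After trivial simplifications, $|Z|\ge2$ and every variable occurs with both signs. We identify $Z$ with a set of odd positive integers. The formula is satisfiable exactly when we can choose $z_j\in Z_j$ so that clauses of opposite signs never choose the same variable.

In this section, unspecified alphabets are $\{0,1\}$ and unspecified tables are zero. Coordinates not displayed in the argument of $r_N$ are set to 0.

### 4.1 A Child That Loses a Parent

**Lemma 9** *Let $N,B,B'$ be disjoint sets such that $N$, $N\cup B$ and $M=N\cup B\cup B'$ are ancestral. Suppose that:*

- *$a,b\in N$ are non-adjacent and have no common child in $N$;*
- *$u\in N$ either equals $b$ or is adjacent to both $a$ and $b$;*
- *every node of $B$ has $a,b,u$ as parents, and no node of $B'$ has $u$ as a parent;*
- *there is an arc $c\to v$ with $c\in B$ and $v\in B'$.*

*Then $\mathrm{Total}(G)$ is NP-hard.*

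**Proof** Put $Q=\{a,b,u\}$. We first construct a nowhere vanishing $\phi\in\mathcal P_{G[Q]}$ and *marked* configurations $\mathbf q_j\in\Omega_Q$, $j\in J$. They will differ only at $u$ and satisfy $\phi(\mathbf q_j)=-\tau_j$. They will also have the following property, for every $r\in\mathbb R+\mathcal K_G$:
$$\text{if }\phi\, r_N>0\text{ at all unmarked configurations, then }\tau_jr_N(\mathbf q_j)<0\text{ for all }j.\tag{2}$$

If $u=b$, take $\Omega_a=\{-1,0,1\}$, $\Omega_b=J\cup\{\oplus,\ominus\}$ and $\mathbf q_j=(0,j)$. Let $\phi=(x_a+\psi(x_b))/2$, where $\psi(j)=-2\tau_j$, $\psi(\oplus)=1/2$ and $\psi(\ominus)=-1/2$. By point 2 of Lemma 5, the signs at $x_b=\oplus,\ominus$ force $r_N$ to increase with $x_a$. Hence $\tau_jr_N(0,j)<\tau_jr_N(\tau_j,j)<0$.

If $u\ne b$, take $\Omega_u=J$, $\mathbf q_j=(0,0,j)$ and $\phi=\tau_{x_u}(2x_a+2x_b-3)/3$. Then (2) follows from
$$r_N(0,0,j)=r_N(0,1,j)+r_N(1,0,j)-r_N(1,1,j).\tag{3}$$
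In both cases $G[Q]$ has no V-structure, so $\phi\in\mathbb R+\mathcal K_{G[Q]}$.

Now let $\Omega_c=Z\cup\{0\}$ and $\Omega_v=\{-1,0,1\}$. If $\mathbf x_Q$ is unmarked, put $f(\mathbf x)=\operatorname{sgn}\phi(\mathbf x_Q)$. If $\mathbf x_Q=\mathbf q_j$, put
$$f(\mathbf x)=\begin{cases}-\tau_j&\text{if }x_c\in Z_j,\ \mathbf x_{B\setminus\{c\}}=\mathbf 0\text{ and }x_v=-\tau_j,\\ \tau_j&\text{otherwise.}\end{cases}$$

Suppose that $\sigma$ satisfies the formula. Add the following tables to $\phi$.

- Let $\beta_v(x_v\mid x_c=z)=10x_v+5\sigma(z)$ for $z\in Z$, with a zero column at $x_c=0$.
- At an unmarked $\mathbf q$, let $\beta_c(0\mid\mathbf q)=0$ and $\beta_c(z\mid\mathbf q)=20\operatorname{sgn}\phi(\mathbf q)$ for $z\in Z$.
- At $\mathbf q_j$, let $\beta_c$ equal $0$ on the $z\in Z_j$ with $\sigma(z)=\tau_j$, equal $10\tau_j$ on the rest of $Z_j$, and equal $20\tau_j$ outside $Z_j$.
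- For $i\in B\setminus\{c\}$, let $\beta_i(x_i\mid\mathbf q_j)=20\tau_jx_i$.

All columns are balanced, because every clause is satisfied. When $\mathbf x_Q=\mathbf q_j$, $x_c\in Z_j$ and $\mathbf x_{B\setminus\{c\}}=\mathbf 0$, the sum $r$ satisfies $\tau_jr=4+10\tau_jx_v$, as required. At every other point, either $r=\phi$ at an unmarked configuration, or a term of size 20 gives the correct sign. So $G$ induces $f$.

Conversely, let $r\in\mathbb R+\mathcal K_G$ sign-represent $f$. Point 1 of Lemma 5 and (2) give $\tau_jr_N(\mathbf q_j)<0$. The $\tau_j$-completion $\mathbf x^j$ of this configuration therefore satisfies
$$\tau_jr(\mathbf x^j)\le\tau_jr_{N\cup B}(\mathbf x^j)<0.$$
By the definition of $f$, we have $z_j:=x^j_c\in Z_j$, and $\mathbf x^j$ vanishes on $B\setminus\{c\}$.

Suppose that $z_j=z_l$ with $\tau_j=+1$ and $\tau_l=-1$. Let $\mathbf y,\mathbf y'\in\Omega_M$ agree with $\mathbf x^j,\mathbf x^l$ on $N\cup B$ and vanish on $B'$. They differ only at $u$, so their terms from $B'$ agree, and $r_M(\mathbf y)<r_M(\mathbf y')$. But $f$ is positive on all extensions of $\mathbf y$ and negative on all extensions of $\mathbf y'$. Point 1 of Lemma 5 gives $r_M(\mathbf y)>0>r_M(\mathbf y')$, a contradiction. The formula is therefore satisfiable. ■

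### 4.2 A Collider That Misses a Node

**Lemma 10** *Let $a,b$ be non-adjacent, and suppose that $B=\mathrm{ch}(a,b)$ contains all children of its members. If some $w\notin B$ is not a parent of some $c\in B$, then $\mathrm{Partial}(G)$ is NP-hard. If in addition $c$ and $w$ have a common child $s$, then $\mathrm{Total}(G)$ is NP-hard.*

**Proof** The set $N=V\setminus B$ is ancestral. Let $B_0=B\setminus\{c\}$ in the first case and $B_0=B\setminus\{c,s\}$ in the second. Take $\Omega_a=Z\cup\{0\}$, $\Omega_b=J$ and $\Omega_c=\Omega_w=Z$. At points with $x_b=j$, prescribe:

- $f=\tau_j$ if $x_a=0$ and at least one of $x_c\notin Z_j$, $x_c=x_w$, $\mathbf x_{B_0}\ne\mathbf 0$ holds;
- $f=-\tau_j$ if $x_a=x_w$.

Elsewhere, $f$ is undefined in the first case and equals $2x_s-1$ in the second.

Given a satisfying $\sigma$, put $\sigma(0)=0$ and start from the additive function $2\sigma(x_w)-2\sigma(x_a)-\tau_{x_b}$. When $(x_a,x_b)=(0,j)$, let $\beta_c$ vanish at one variable satisfying clause $j$ and equal $4\tau_j$ elsewhere, and let $\beta_i=20\tau_jx_i$ for $i\in B_0$. This gives all the prescribed signs.

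In the second case, also let $\beta_s=10(2x_s-1)$ at those $(x_a,x_b,x_c,x_w)$ for which neither rule applies when $\mathbf x_{B_0}=\mathbf 0$. This term determines the sign unless a term of size 20 is present, as required. All columns are balanced.

Conversely, let $r\in\mathbb R+\mathcal K_G$ sign-represent $f$, and display the arguments of $r_N$ as $(x_a,x_b,x_w)$. The second rule gives $\tau_jr_N(z,j,z)<0$ for all $z,j$.

For a clause $j$, let $y$ be the value that a $\tau_j$-completion selects for $c$ when $x_b=j$ and all other parents of $c$ are 0. Neither $w$ nor $s$ is among these parents. Put $z_j=y$ if $y\in Z_j$, and take any $z_j\in Z_j$ otherwise. In the $\tau_j$-completion of $(0,j,z_j)$, either $\mathbf x_{B_0}\ne\mathbf 0$ or $x_c=y$. The first rule applies in both cases, so $\tau_jr_N(0,j,z_j)>0$.

If $z_j=z_l=z$ with $\tau_j=+1$ and $\tau_l=-1$, then
$$r_N(0,j,z)-r_N(0,l,z)>0>r_N(z,j,z)-r_N(z,l,z).$$
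This contradicts point 2 of Lemma 5, so the formula is satisfiable. ■

### 4.3 A Fringe That Is Not Complete

The proof of Theorem 6 permutes the values of a function on a complete sub-graph. On an incomplete sub-graph those values obey linear relations. We use these relations to encode a formula in small displacements of a list of thresholds.

**Lemma 11** *Let $H$ be a connected DAG that is not complete. From a formula one can compute in polynomial time alphabets for $H$, a set $W$ of non-zero integers containing both signs, a set $\hat J\supseteq J$, and functions*
$$h_j:\Omega_H\times W\to\{-1,+1\},\qquad d_j:W\to\{-1,+1\}\qquad(j\in\hat J)$$
*with the properties below. A solution is a family of $g_j\in\mathcal K_H$ and $T_j:W\to\mathbb R$ such that $g_j(\mathbf y)-T_j(w)$ sign-represents $h_j$ for every $j$.*

1. *If the formula is satisfiable, there is a solution in which all $T_j$ equal one function $t$, with $|t(w)-w|<1/10$.*
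2. *The formula is satisfiable if there are a solution and a function $t$ satisfying either of these conditions:*
   - *(α) $T_j=t+\rho_j$ for constants $\rho_j$, with $\tau_j\rho_j\ge0$ for $j\in J$;*
   - *(β) $d_j(w)\,(T_j(w)-t(w))\ge0$ for all $j,w$.*

**Proof** We read a pointer $\zeta\in Z$ and two bits $p_1,p_2$ from each configuration $\mathbf y$.

- If $H$ has no V-structure, choose an induced path $c_1-c-c_2$. Let $\Omega_c=Z$, $\zeta=y_c$, $p_i=y_{c_i}$ and $N=H$. Call every configuration *relevant*.
- Otherwise, let $s$ be the first collider in a topological order, with non-adjacent parents $c_1,c_2$, and let $N$ be the set of nodes preceding $s$. Take $\Omega_{c_1}=Z\times\{0,1\}$ and $\Omega_{c_2}=Z\cup\{0\}$. Write $y_{c_1}=(\zeta,p_1)$, and let $p_2=1$ exactly when $y_{c_2}\neq0$. Call $\mathbf y$ *relevant* if $y_{c_2}\in\{0,\zeta\}$.

A *square* consists of four relevant configurations of $N$ that have the same pointer, agree outside $\{c_1,c_2\}$, and carry the four pairs of bits. By point 2 of Lemma 5, for $g\in\mathcal K_H$ the values of $g_N$ on a square satisfy
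$$g_{00}+g_{11}=g_{01}+g_{10}.\tag{4}$$

*Construction.* Let $W=\{\lambda z:z\in Z,\ \lambda\in\{-4,-2,-1,1,2\}\}$. These numbers are distinct because the $z$ are odd. Each $j$ receives a template $\Gamma_j:\Omega_H\to\mathbb Z\cup\{\pm\infty\}$, and we set
$$h_j(\mathbf y,w)=\begin{cases}\operatorname{sgn}(\Gamma_j(\mathbf y)-w)&\text{if }\Gamma_j(\mathbf y)\ne w,\\ d_j(w)&\text{if }\Gamma_j(\mathbf y)=w.\end{cases}$$

For a clause $j$, fix a map $\pi_j$ from $Z$ onto $Z_j$. Put $n_j(z)=\pi_j(z)$ if $\tau_j=+1$, and $n_j(z)=-2\pi_j(z)$ otherwise. On relevant configurations let $\Gamma_j=n_j(\zeta)(p_1+p_2)$. On the others let $\Gamma_j=+\infty$ if $y_s=1$ and $\Gamma_j=-\infty$ if $y_s=0$. Set $d_j(n_j(z))=\tau_j$ and $d_j(2n_j(z))=-\tau_j$.

The set $\hat J\setminus J$ contains two *links* for each variable $z$. Their templates depend only on the bits:

| $(p_1,p_2)$ | $00$ | $11$ | $01$ | $10$ |
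|---|---|---|---|---|
| first link | $-2z$ | $2z$ | $z$ | $-z$ |
| second link | $-2z$ | $-z$ | $z$ | $-4z$ |
| $d_j$ at this value | $+1$ | $+1$ | $-1$ | $-1$ |

All unspecified $d_j(w)$ are $+1$. For a function $t$, define
$$\xi_+(z)=2t(z)-t(2z),\qquad \xi_-(z)=2t(-2z)-t(-4z).$$

*Point 1.* Given a satisfying $\sigma$, let $t(\lambda z)=\lambda z-\sigma(z)/100$, increased by $1/400$ when $\lambda=1$. In each template replace every value $w\in W$ by $t(w)+d_j(w)/1600$. Replace every value 0 by the number that makes (4) hold. All values move by less than $1/10$, so every comparison with $t$ has the prescribed sign.

For a link, the four new values satisfy (4) and take both signs. They define a balanced additive function of $y_{c_1},y_{c_2}$, which lies in $\mathcal K_H$ by Lemma 5.

For a clause $j$, the new values have the form $o_\zeta+(p_1+p_2)\Delta_\zeta$, where
$$o_\zeta=\xi_{\tau_j}(\pi_j(\zeta))+3\tau_j/1600.$$
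Here $\xi_+(z)=-\sigma(z)/100+1/200$ and $\xi_-(z)=-\sigma(z)/100$. If $\pi_j(\zeta)$ satisfies the clause, then $o_\zeta$ has sign $-\tau_j$, so the values take both signs.

If $H$ has no V-structure, Lemma 5 applied to the path shows that this function lies in $\mathcal K_H$. Otherwise, use the balanced additive function $o_\zeta+p_1\Delta_\zeta+\Delta_{y_{c_2}}$, with $\Delta_0=0$. Let the table of $s$ add a large multiple of $2y_s-1$ on the configurations that are not relevant.

*Point 2.* Take a solution. On relevant configurations, $h_j$ does not depend on the nodes outside $N$. By point 1 of Lemma 5, the prescribed comparisons with $T_j$ also hold there for $(g_j)_N$. Under either (α) or (β), equation (4) for the two links gives
$$t(-2z)+t(2z)<t(z)+t(-z),\qquad t(-2z)+t(-z)<t(z)+t(-4z).$$
Adding these yields $\xi_-(z)<\xi_+(z)$.

Let $j$ be a positive clause. In each square, the threshold $T_j(n_j(\zeta))$ lies above the value at $00$ and below the other three values. The function $(g_j)_N$ is balanced, so it is non-positive somewhere.

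We claim that it is non-positive at the corner $00$ of some square. This is clear if the non-positive point is relevant. Otherwise $y_{c_2}=z'\ne0$. The square with pointer $z'$, together with additivity in $c_1,c_2$, shows that changing $y_{c_2}$ to 0 lowers the value. This change makes the point relevant and proves the claim.

For $z=\pi_j(\zeta)\in Z_j$, where $\zeta$ is the pointer of that corner, (4) now gives
$$0\ge g_{00}>2T_j(z)-T_j(2z)\ge\xi_+(z).$$
The last step uses (α) or (β). With the inequalities reversed, the same argument shows that each negative clause contains a $z$ with $\xi_-(z)>0$, and hence with $\xi_+(z)>0$. Setting $\sigma(z)=+1$ exactly when $\xi_+(z)<0$ satisfies the formula. ■

**Lemma 12** *Let $A$ be an ancestral set such that $G[A]$ has no V-structures. Suppose that, in each connected component $H$ of $G[V\setminus A]$, all nodes have the same set $P_H$ of parents in $A$, and that $P_H$ contains two non-adjacent nodes. If some component is not complete and some component has $P_H\ne A$, then $\mathrm{Total}(G)$ is NP-hard.*

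**Proof** Apply Lemma 11 to an incomplete component $H$, and put $\tau_j=+1$ for links. Below, $\varepsilon>0$ is sufficiently small.

*Case $P_H\ne A$.* Choose $e\in A\setminus P_H$ and non-adjacent $a,b\in P_H$. Take $\Omega_a=W\cup\{0\}$, $\Omega_b=\hat J$ and $\Omega_e=W$. Let $\kappa(j,w)=d_j(w)$ if $b$ and $e$ are adjacent, and $\kappa(j,w)=\tau_j$ otherwise. Define
$$f(\mathbf x)=\begin{cases}h_{x_b}(\mathbf x_H,x_e)&\text{if }x_a=0,\\-\kappa(x_b,x_e)&\text{if }x_a=x_e,\\ \operatorname{sgn}(x_a-x_e)&\text{otherwise.}\end{cases}$$

If the formula is satisfiable, take the solution in point 1 of Lemma 11 and put $t(0)=0$. On $A$ use $t(x_a)-t(x_e)-\varepsilon\kappa(x_b,x_e)\in\mathcal P_{G[A]}$. On $H$ use the tables of $g_j$ when $(x_a,x_b)=(0,j)$. The sum sign-represents $f$.

Conversely, let $r\in\mathbb R+\mathcal K_G$ sign-represent $f$. By point 1 of Lemma 5, so does $r_{A\cup H}$. Set the nodes of $A\setminus\{a,b,e\}$ to 0, and display the arguments of $r_A$ as $(x_a,x_b,x_e)$. The tables of $H$ at $(x_a,x_b)=(0,j)$ do not depend on $x_e$. Together with $T_j(w)=-r_A(0,j,w)$, they form a solution.

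By point 2 of Lemma 5, $t(w)=r_A(w,j,w)-r_A(0,j,w)$ does not depend on $j$. The difference $T_j(w)-t(w)=-r_A(w,j,w)$ has sign $\kappa(j,w)$. If $b,e$ are adjacent, this is (β). Otherwise $T_j(w)$ is additive in $j$ and $w$. Fix $w_1\in W$ and put $\rho_j=T_j(w_1)-t(w_1)$. Then $\rho_j$ has sign $\tau_j$ and $T_j-\rho_j$ does not depend on $j$, which gives (α).

*Case $P_H=A$.* Let $H'$ be a component with $P_{H'}\ne A$. Choose a source $e$ of $H'$, a node $u\in A\setminus P_{H'}$, and non-adjacent $a,b\in P_{H'}$. Take $\Omega_u=\hat J$ and $\Omega_e=W$.

- If $u$ is adjacent to both $a$ and $b$, call a point *active* when $x_a=x_b=0$, and let $\phi=\tau_{x_u}(2x_a+2x_b-3)$.
- Otherwise, say $u$ is not adjacent to $a$. Call a point active when $x_a=0$, and let $\phi=-\tau_{x_u}$.

Put $f=h_{x_u}(\mathbf x_H,x_e)$ at active points and $f=\operatorname{sgn}\phi$ elsewhere. If the formula is satisfiable, use $\varepsilon\phi$ on $A$. At active points, add $g_{x_u}$ on $H$ and the balanced column $-t(x_e)$ on $e$. This sign-represents $f$.

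Conversely, if $r\in\mathbb R+\mathcal K_G$ sign-represents $f$, then so does $r_{A\cup H\cup\{e\}}$. Let $F_j$ be the value of $r_A$ when $x_u=j$ and the rest of $A$ is 0. We obtain a solution with $T_j(w)=-\beta_e(w\mid\mathbf 0)-F_j$. In the first subcase, identity (3) shows that $F_j$ has sign $-\tau_j$. In the second, additivity in $a,u$ shows that $F_j$ is a constant independent of $j$ plus a number of sign $-\tau_j$. In both subcases (α) holds. ■

### 4.4 The Dichotomy

**Theorem 13** *Let $G$ be any fixed DAG, with the alphabets part of the input.*

1. *$\mathrm{Partial}(G)$ is solvable in polynomial time if $G$ is layered, and is NP-complete otherwise.*
2. *$\mathrm{Total}(G)$ is solvable in polynomial time if $G$ is almost layered, and is NP-complete otherwise.*

**Proof** Corollary 8 gives the algorithms. Both problems are in NP: guess the positions of a non-negative and a non-positive entry in each column, and solve the resulting linear program.

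We prove hardness by induction on $|V|$. Let $D$ consist of the colliders and their descendants, and let $A=V\setminus D$. The set $A$ is non-empty and ancestral, and $G[A]$ has no V-structures. If $D$ is empty, then $G$ is layered.

Suppose that $G=G[A]\Rightarrow G[D]$. If $G$ is not layered, or not almost layered, the same is true of $G[D]$. A function that ignores $\mathbf x_A$ is induced by $G$ exactly when it is induced by $G[D]$, as we see by fixing $\mathbf x_A$. Hardness follows by induction. We may therefore assume that
$$\text{some node of }A\text{ is not a parent of some node of }D.\tag{5}$$

*Step 1.* Suppose that, for some non-adjacent $a,b$, a node outside $\mathrm{ch}(a,b)$ has a parent $c\in\mathrm{ch}(a,b)$. Let $v$ be the first such node in a topological order. Name $a,b$ so that $b$ is not a parent of $v$. Divide the nodes preceding $v$ into the set $B$ of common children of $a,b$ and the remainder $N$. By the choice of $v$, the set $N$ is ancestral. Lemma 9, with $u=b$ and $B'=\{v\}$, shows that both problems are hard. We may thus assume that
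$$\mathrm{ch}(a,b)\text{ contains all descendants of its members whenever }a,b\text{ are non-adjacent.}\tag{6}$$
In particular, every node of $D$ is a collider.

*Step 2.* Suppose that $c\to v$ is an arc in $D$, and that $u\in A$ is a parent of $c$ but not of $v$. Let $a,b$ be non-adjacent parents of $c$. By (6), $u$ differs from $a$ and $b$ and is adjacent to both. Let $M$ consist of $v$ and its ancestors. The set $N=M\setminus\mathrm{ch}(a,b)$ is ancestral and contains $a,b,u$. Divide $M\setminus N$ into the set $B$ of children of $u$ and the remainder $B'$.

If a node of $B$ had a parent $w\in B'$, it would be a common child of the non-adjacent nodes $u,w$. By (6), its descendant $v$ would then be a child of $u$, which is false. So $N\cup B$ is ancestral, and Lemma 9 again shows that both problems are hard. We may thus assume that parents in $A$ are inherited along the arcs of $D$.

*Step 3.* By (5), (6) and Lemma 10, $\mathrm{Partial}(G)$ is hard. If there are an arc $c\to s$ in $D$ and a node $w\in A$ that is a parent of $s$ but not of $c$, Lemma 10 also shows that $\mathrm{Total}(G)$ is hard.

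Otherwise, all nodes of each component $H$ of $G[D]$ have the same set $P_H$ of parents in $A$. A source of $H$ is a collider, so $P_H$ contains two non-adjacent nodes. By (5), some $P_H$ differs from $A$. If all components are complete, then $G$ is fringed, and so almost layered. If not, Lemma 12 applies. ■

**Remark 14** *Being layered has a local test: for every V-structure $a\to c\leftarrow b$, each other node is a parent of $c$ or a common child of $a$ and $b$. In a layered graph this holds because $a,b$ share a layer and $c$ lies in a later one. Conversely, if the test holds and a V-structure exists, then $G=G[V\setminus B]\Rightarrow G[B]$ for $B=\mathrm{ch}(a,b)$, and both parts pass the test.*

## 5. Binary Predictors and Weak Learning

Hardness for a fixed graph requires growing alphabets. We now keep the predictors binary and let their number grow. Let $G_n$ be the disjoint union of $n/3$ V-structures $a_i\to c_i\leftarrow b_i$, with values in $\{-1,+1\}$. We use the same letters for nodes and their values. The *accuracy* of $r$ on a random labelled example $(\mathbf X,Y)$ is $P(Yr(\mathbf X)>0)$.

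### 5.1 Hardness of Weak Learning

A *block* consists of $L$ of these V-structures, where $L$ is even and large. It has two statistics,
$$S_\tau=\sum_{i=1}^La_ib_i\,[c_i=\tau],\qquad\tau=\pm1,$$
where $[\cdot]$ is the Iverson bracket. For $\mathbf s=(s_+,s_-)$, let $\mu_{\mathbf s}$ be the uniform distribution on the configurations with statistics $\mathbf s$. Let $\mathbf e_+,\mathbf e_-$ be the two unit vectors.

If $s_+,s_-$ are integers of equal parity and $|s_\pm|\le2\sqrt L$, a uniform configuration has statistics $\mathbf s$ with probability $\Omega(1/L)$. Indeed, with probability bounded below, the number of $i$ with $c_i=+1$ has the right parity and lies in $[L/4,3L/4]$. The two statistics are then independent sums of fair signs, and each takes its prescribed value with probability $\Omega(L^{-1/2})$.

**Lemma 15** *Let $h$ be a sum of balanced tables on a block. There is a sign $\tau$ such that, for all even $s_\pm$ with $|s_\pm|\le\sqrt L$ and all real $t$,*
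$$\mu_{\mathbf s+2\mathbf e_\tau}(h>t)\le\mu_{\mathbf s}(h>t)+O\big(\sqrt{\ln L/L}\big).$$
*The implied constant is absolute.*

**Proof** Write $h=\sum_ih_i$, where $h_i=\alpha(a)+\beta(b)+\gamma(c\mid a,b)$ is a function of eight states. A *move* for $i$ is a change of state that does not increase $h_i$. Its *displacement* is the resulting change in $(S_+,S_-)$.

Choose $c$ with $\gamma\le0$ in each of the two cells with $ab=+1$, and with $\gamma\ge0$ in each of the two cells with $ab=-1$. The terms $\alpha+\beta$ have the same sum over both pairs of cells. Hence there is a move $\xi\to\xi'$ from a state with $ab=-1$ to a state with $ab=+1$.

Let $\tau$ be the value of $c$ in $\xi'$. If $c=\tau$ in $\xi$ too, the displacement is $2\mathbf e_\tau$. Otherwise, let $\eta$ be a state with $ab=-1$ and $c=\tau$.

- If $h_i(\eta)\ge h_i(\xi')$, then $\eta\to\xi'$ is a move with displacement $2\mathbf e_\tau$.
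- If not, $\xi\to\eta$ is a move. Its displacement and that of $\xi\to\xi'$ add up to $2\mathbf e_{-\tau}$.

So each $i$ has a list of one or two moves with total displacement $2\mathbf e_+$ or $2\mathbf e_-$. A set $I$ of at least $L/64^2$ indices shares one list. It suffices to prove the inequality for each move of that list and then chain the inequalities. The intermediate statistics have equal parity and size at most $2\sqrt L$.

Let $\xi\to\xi'$ be such a move, taking statistics $\mathbf s$ to $\mathbf s'$. Let $n_\xi$ count the indices of $I$ in state $\xi$. For a uniform configuration, Hoeffding's inequality gives $|n_\xi-|I|/8|\le\sqrt{L\ln L}$ except with probability $2L^{-2}$. Under $\mu_{\mathbf s}$ the exceptional probability is therefore $O(1/L)$. It follows that reweighting $\mu_{\mathbf s}$ in proportion to $n_\xi$ changes it by $O(\sqrt{\ln L/L})$ in total variation. The same holds for $\mu_{\mathbf s'}$ and $n_{\xi'}$.

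Now choose uniformly a pair $(\mathbf x,\mathbf x')$ in which $\mathbf x$ has statistics $\mathbf s$ and $\mathbf x'$ results from applying the move at one index of $I$. Its marginals are exactly the two reweighted distributions, and $h(\mathbf x')\le h(\mathbf x)$ always. ■

**Theorem 16** *Fix $\delta>0$. Unless NP = RP, no randomized polynomial-time algorithm can do the following with probability at least $2/3$: given a data set on which the log-odds of some $G_n$-classifier satisfies $1\le yr(\mathbf x)\le2$, output a $G_n$-classifier with accuracy at least $1/2+n^{-1/2+\delta}$ on that data set.*

**Proof** Take a formula as in Section 4 with $m$ clauses, where $m$ is large. An *occurrence* is a pair $(j,z)$ with $z\in Z_j$. Two occurrences *conflict* if they have the same variable and their clauses have opposite signs.

Give each conflicting pair its own block, with $L=2\lceil m^{6/\delta}\rceil$. Assign the statistic $S_+$ of that block to the positive occurrence and $S_-$ to the negative one. Every occurrence owns between 1 and $m$ statistics, and $L\le n\le9m^2L$.

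A *transversal* $\pi$ consists of a clause and one statistic from each of its occurrences. There are at most $m^4$ transversals. Let $\mathbf v_\pi$ be the vector, indexed by all statistics, that equals 2 on those chosen by $\pi$ and 0 elsewhere. Fix a transversal $\pi_0$ and put $R=\lfloor\sqrt L/(4m^4)\rfloor$. Generate an example as follows.

1. Choose $Y$ uniformly in $\{-1,+1\}$.
2. For $\pi\ne\pi_0$, choose independent uniform integers $k_\pi\in[-R,R]$. Define $k_{\pi_0}$ by $\sum_\pi k_\pi=(Y+1)/2$.
3. Choose $\mathbf X$ uniformly among the configurations with statistics $\mathbf s=\sum_\pi k_\pi\mathbf v_\pi$.

All entries of $\mathbf s$ are even and at most $\sqrt L$ in absolute value. Given $\mathbf s$, the blocks are independent, and each can be generated by rejection sampling in expected polynomial time.

Suppose that the formula is satisfiable. Choose one occurrence in each clause, with no two in conflict. Let $r$ be the sum of all statistics owned by the chosen occurrences, minus 1. Each transversal contains exactly one of these statistics, so
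$$r(\mathbf X)=2\sum_\pi k_\pi-1=Y.$$
At most one statistic of each block is used. The column of each $c_i$ is thus zero or $a_ib_i[c_i=\tau]$, and is balanced. Approximating $3r/2$ by Lemma 4 gives a log-odds with the promised margins.

Suppose that the formula is unsatisfiable, and let $r\in\mathbb R+\mathcal K_{G_n}$. In each block, call the statistic supplied by Lemma 15 *blocked*. Two occurrences without blocked statistics cannot conflict. There must therefore be a clause in which every occurrence owns a blocked statistic. Let $\pi$ be a transversal made of blocked statistics. They lie in at most three distinct blocks. Applying Lemma 15 to these blocks in turn, conditionally on the others, gives
$$P(r>0\mid\mathbf s+\mathbf v_\pi)\le P(r>0\mid\mathbf s)+O\big(\sqrt{\ln L/L}\big).$$

Increasing $k_\pi$ by 1 takes the distribution of $\mathbf k$ given $Y=-1$ to within total variation $1/(2R+1)$ of its distribution given $Y=+1$. Hence
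$$P(r>0\mid Y=+1)-P(r>0\mid Y=-1)\le O\big((m^4+\sqrt{\ln L})/\sqrt L\big)=o(n^{-1/2+\delta}).$$
Every $G_n$-classifier thus has accuracy at most $1/2+o(n^{-1/2+\delta})$.

Draw $n^3$ examples. The space $\mathcal P_{G_n}$ has dimension $O(n)$. By uniform convergence (Vapnik and Chervonenkis, 1971), with probability $1-o(1)$ all empirical accuracies are within $o(n^{-1/2})$ of the true ones. Running the assumed algorithm and checking its output would therefore decide satisfiability with bounded error. This gives NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). ■

### 5.2 A Matching Algorithm

The next result holds for arbitrary graphs and alphabets. It assumes only that the data are separated by $\mathcal P_G$.

**Theorem 17** *Let $G$ be a DAG with $n$ nodes, and suppose that some $r\in\mathcal P_G$ satisfies $1\le Yr(\mathbf X)\le\rho$ almost surely. Put*
$$\Lambda=\ln(4\rho),\qquad\gamma=\frac1{250\,\Lambda\sqrt{n\ln(100n\Lambda)}}.$$
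*Then some $G$-classifier has accuracy at least $1/2+\gamma$. For a finite data set, its log-odds tables can be found in expected time polynomial in the sizes of the data and of the tables.*

**Proof** Choose $\omega\in[1/(2\rho),2]$ with density $1/(\Lambda\omega)$. The sine integral $\mathrm{Si}(x)=\int_0^x(\sin u)/u\,du$ satisfies $\mathrm{Si}(x)\le x$ for $x\ge0$ and $\mathrm{Si}(x)>1.4$ for $x\ge2$. For $1\le s\le\rho$ we get
$$\mathbb E\sin(\omega s)=\frac{\mathrm{Si}(2s)-\mathrm{Si}(s/(2\rho))}{\Lambda}\ge\frac{0.9}{\Lambda}.$$

Write $r=\sum_i\beta_i$. For each node, choose independently a uniform $U_i\in[0,1)$ and a fair sign $\epsilon_i$. Fix a non-constant function $\chi_i:\Omega_i\to\{-1,+1\}$. Replace each entry $\beta_i(j\mid\mathbf k)$ by
$$\varphi-[U_i<\varphi]+\epsilon_i\chi_i(j),$$
where $\varphi$ is the fractional part of $\omega\beta_i(j\mid\mathbf k)/(2\pi)$. Let $g$ be the sum of the new tables.

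Every new column takes both signs. By the proof of Lemma 4, all functions $\pm(g-t)$, $t\in\mathbb R$, are log-odds of $G$-classifiers. Also $g\equiv\omega r/(2\pi)$ modulo 1, so
$$\mathbb E\,[Y\sin(2\pi g(\mathbf X))]\ge0.9/\Lambda.$$
For fixed $\omega$ and $\mathbf x$, the value $g(\mathbf x)$ is a sum of $n$ independent centred terms in $[-2,2]$. Hoeffding's inequality gives $P(|g(\mathbf x)|\ge t)\le2e^{-t^2/(8n)}$.

Let $1/2+\gamma(g)$ be the best accuracy among the functions $\pm(g-t)$. These include both constant decisions. For fixed $g$, put
$$a_g(t)=\mathbb E_{\mathbf X,Y}\big[Y([g(\mathbf X)>t]-[0>t])\big].$$
For almost all $t$, we have $|a_g(t)|\le2\gamma(g)$ and $|a_g(t)|\le P_{\mathbf X}(|g(\mathbf X)|\ge|t|)$. We use the identity
$$\sin(2\pi s)=2\pi\int_{\mathbb R}\cos(2\pi t)\,([s>t]-[0>t])\,dt$$
and split the integral at $|t|=T$, where $T^2=8n\ln(100n\Lambda)$. This yields
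$$\frac{0.9}\Lambda\le8\pi T\,\mathbb E\gamma(g)+8\pi\int_T^\infty e^{-t^2/(8n)}dt\le8\pi T\,\mathbb E\gamma(g)+\frac{0.2}\Lambda.$$
Hence $\mathbb E\gamma(g)\ge2.4\gamma$, which proves existence.

For a data set, linear programming finds $r$ with the least possible $\rho$, and $\ln\rho$ is polynomial in the input size. Rounding $\omega/(2\pi)$ to polynomially many bits keeps $\mathbb E\gamma(g)\ge2\gamma$. Since $\gamma(g)\le1/2$, a trial gives $\gamma(g)\ge\gamma$ with probability at least $2\gamma$. The best threshold is found by sorting, and we repeat until a trial succeeds. ■

When $\rho$ is polynomial in $n$, the advantage is $\Omega(n^{-1/2}(\ln n)^{-3/2})$. The exponent in Theorem 16 therefore cannot be improved.

**Corollary 18** *If a total $f$ is sign-represented by $r\in\mathcal P_G$ with $1\le|r|\le\rho$, then $f$ is a majority vote of $O(\gamma^{-2}\ln|\Omega|)$ $G$-classifiers, with $\gamma$ as in Theorem 17.*

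**Proof** Theorem 17 holds for every distribution on $\Omega$. By the minimax theorem, some random $G$-classifier is correct at each point with probability at least $1/2+\gamma$. Take independent copies, and apply Hoeffding's inequality and a union bound. ■

## 6. Conclusions

We have classified all fixed predictor sub-graphs by the complexity of recognizing their decision functions over arbitrary finite alphabets. The polynomial description of Varando et al. (2015) extends, through explicit sign conditions and a recursion over layers, to all almost layered graphs. For every other graph, recognition is NP-complete. For data sets, the tractable class shrinks to the layered graphs. Neither class is monotone in the set of arcs, so adding arcs can make a hard structure easy.

With binary predictors, disjoint V-structures already separate what a classifier can express from what can be found efficiently, unless NP = RP. The data of Theorem 16 are fitted perfectly by a linear program over $\mathcal P_{G_n}$, and also by some $G_n$-classifier. The difficulty comes entirely from requiring normalized probability tables.

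Our results assume a binary class that is a parent of every predictor, and fully observed examples. We leave open the corresponding dichotomies for several classes and for a class with parents. We also leave open the optimal dependence on $\rho$ in Theorem 17 when the margin ratio is exponentially large.
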